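\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,caption}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Fb}{\bar F}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=3pt,topsep=3pt}
\title{Hidden Subsidies, Hidden Rationing,\\ and the Persistence of Wrong Herds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Concealing who is eligible for a subsidy can preserve imitation between two users. We study concealment in a long sequence of Bayesian users who have unbounded private signals about a binary state and observe all earlier choices. Suppose that an independent lottery makes adoption free for some users, and that signals are Gaussian or have symmetric power tails of index at least $1/2$. Over long horizons, every fixed report that never certifies ineligibility then gives less adoption and lower welfare than full disclosure, however large the externality. Our main result covers all committed policies that combine rebates, rationing, and public or private messages, even if the government knows the state. For every continuous unbounded signal distribution, we determine up to constant factors how many users can be led, in expectation, to adopt a bad technology. With $T$ users, expenditure $S\leq T$, $D\leq T$ rationed users, and tail index $\alpha>1$, the answer is $S+T^{1-1/\alpha}(1+D)^{1/\alpha}$. Spending thus has a bounded multiplier, while secret rationing has an unbounded one. For thin-tailed log-concave signals and a cost no lower than the prior, we find the exact highest long-run adoption rate that can be approached without spending. It exceeds the full-information rate, and an uninformed government can approach it.
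\end{abstract}

\section{Introduction}\label{sec:introduction}

When nobody in a neighbourhood has taken up a technology, one installation can change many minds. A household that goes against its neighbours must have learnt something very favourable, and this is how a mistaken herd comes to an end. A subsidy with hidden eligibility interferes with the process, because it gives the neighbours another explanation for the installation. It offers no such protection to a herd that is adopting. A household that declines cannot have been paid to do so.

\citet{LZ} study hidden eligibility with one early and one late user. They show that a government which values adoption can do strictly better by certifying only some eligible users than under either opacity or full disclosure. Their late user sees a single action. In this paper, we ask how much adoption concealment can buy when imitation continues, and what the government should conceal.

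We use the standard model of sequential learning. A technology is either good or bad. Each of $T$ users sees all earlier choices and a private signal, which is occasionally very strong. The government commits to a policy. It can offer private rebates, send private messages, and publish reports. It can also ration, by privately making the technology unavailable to a user. It cannot hide the choices that users have made.

We begin with the instruments of \citet{LZ}: an independent eligibility lottery, a rebate that induces adoption after every signal, and a report about eligibility. For every such programme, we determine the order of the number of users who miss a good technology. What matters is whether the report ever certifies that a user was \emph{not} eligible. Neither opacity nor the partial certificate that is optimal with two users does so. For Gaussian signals, and for symmetric power tails of index $\alpha\geq1/2$, each of these reports is eventually worse than full disclosure at the same coverage. It gives less adoption, and it gives lower welfare for every value of the externality.

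One might hope that a more elaborate policy would restore the case for secret subsidies. Eligibility could be correlated across users, respond to the history, or depend on the government's own knowledge of the state. Our main result covers all these possibilities. For every continuous unbounded signal distribution, horizon, and budget, it gives the largest expected number of users who adopt a bad technology, up to constant factors. With tail index $\alpha>1$, this number is of order
\begin{equation}
 S+T^{1-1/\alpha}(1+D)^{1/\alpha},\label{eq:headline}
\end{equation}
where $S\leq T$ is expected expenditure and $D\leq T$ is the expected number of rationed users. The term $T^{1-1/\alpha}$ arises with no policy at all. Money enters additively, so no scheme of secret payments has an unbounded multiplier. Rationing multiplies the mistakes that occur naturally. If rationed users are identified in public, its contribution is also at most linear.

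Each hidden instrument therefore protects the herd that it appears to work against. When $\alpha>1$, there is a wide range of programme sizes over which secretly subsidising $n$ randomly chosen users lowers total adoption, while secretly turning away $n$ users raises it. Both effects can exceed any multiple of $n$. The rationing scheme needs no information about the state and no messages. It rests on one coin toss whose outcome is never announced.

We then solve the long-run problem exactly, for thin-tailed log-concave signals and an adoption cost no lower than the prior. Among all policies whose spending per user vanishes, the best long-run adoption rate is given by a maximisation over one signal cutoff. It is strictly above the full-information rate. An uninformed government approaches it by rationing and a single announcement.

\subsection{Related literature}\label{sec:literature}

The lottery, the inducing rebate, the eligibility report, and the adoption externality come from \citet{LZ}. The sequence of users comes from \citet{Banerjee}, \citet{BHW}, and \citet{SS}. The last paper shows that unbounded signals lead to complete learning, even if some agents act at random, and that heterogeneous preferences can confound learning. Our rationing policies create confounding deliberately, among users with identical preferences.

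\citet{RV} show that, without intervention, the expected number of mistakes is finite exactly when the reciprocal of the signal tail is integrable. \citet{HMT} study the speed at which beliefs converge. With no programme, our bounds are a finite-horizon form of the first result. Under opacity, the tail in that criterion is replaced by its square. \citet{BHJ} ask whether a planner can speed up learning. For regular tails, they show that restoring efficiency requires an infinite sum of offered transfers but arbitrarily little expenditure. Their planner can garble the history, and his transfers reveal nothing beyond the belief he discloses. We study a government that wants to prolong one kind of mistake, and we allow secret, state-dependent transfers. For this purpose, small expenditure achieves little.

It is known that noise slows social learning \citep{Vives}. \citet{ZCPM} study decisions that are randomly erased or flipped, which resemble disclosed and hidden eligibility. The closest precedent for a subsidy that backfires is \citet{PB}. With binary signals, they show that a small fraction of fake buyers lowers the probability of a buying cascade. We obtain two-sided bounds for arbitrary unbounded signals and arbitrary eligibility reports, and the loss that we find can be an unbounded multiple of the programme's size.

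The idea that scarcity can improve what consumers infer from sales is due to earlier work. \citet{MZ} show that a seller may reduce marketing so that low sales have an excuse. \citet{PV} show that capacity constraints coarsen the sales of successive cohorts, can stop learning despite unbounded signals, and can sometimes replicate optimal persuasion. We add a converse that holds for all policies, the order of the gain from a given amount of rationing, and the contrast with subsidies. Since our users arrive one at a time, the implementation relies on a secret lottery instead of a public capacity.

Several tools are standard. Bounding revealed information by the variation of the belief martingale, and reducing a long-run problem to non-revealing play, go back to \citet{AM}. The associated splitting of beliefs is that of \citet{KG}. One step compares a user's payoff with that of a simple feasible rule, as in \citet{ADLO}. The log-concavity condition is used in this model by \citet{SST}. The geometric weights in our last construction resemble the geometric noise of \citet{GRS}.

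Section \ref{sec:model} sets out the environment. Section \ref{sec:lottery} studies eligibility lotteries, and Section \ref{sec:main} gives the main result. Section \ref{sec:longrun} solves the long-run problem. Section \ref{sec:limits} discusses the interpretation and the assumptions, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Environment and behaviour}\label{sec:model}

\subsection{Users, information, and public policy}

Users $t=1,2,\ldots$ choose in turn whether to adopt, $a_t\in\{0,1\}$. Adoption yields $\theta-c$, where $c\in(0,1)$ and the two values of $\theta\in\{0,1\}$ are equally likely. Non-adoption yields zero. Write $\kappa=c/(1-c)$, and let $\Prb_\theta$ and $\E_\theta$ denote probability and expectation in state $\theta$.

We identify the private signal of user $t$ with its likelihood ratio $\ell_t\in(0,\infty)$ in favour of $\theta=1$. Its distribution function in state $\theta$ is $F_\theta$, so that $dF_1(z)=z\,dF_0(z)$. Throughout, $F_0$ is continuous and signals are unbounded: $0<F_0(z)<1$ for all $z>0$. With $\Fb_\theta=1-F_\theta$, it follows that
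\begin{equation}
 F_1(z)\leq zF_0(z),\qquad \Fb_1(z)\geq z\Fb_0(z),\qquad F_1(z)<F_0(z).\label{eq:basic}
\end{equation}
For $x\in(0,1]$, the probabilities of strong bad news and strong good news are
\[
 \varphi(x)=F_0(x),\qquad \psi(x)=\Fb_1(1/x).
\]
Two families serve as examples. Signals have \emph{tail index} $\alpha>0$ if $\varphi=\psi$ and $\varphi(x)/x^\alpha$ is bounded away from zero and infinity. They are \emph{Gaussian} if $\log\ell_t$ is normal with mean $(\theta-1/2)\sigma^2$ and variance $\sigma^2$, in which case $\varphi=\psi$ as well.

The government publicly commits to a \emph{policy}. At date $t$ it chooses a treatment, which only user $t$ observes. The treatment consists of a rebate $s_t\geq0$, a rationing indicator $d_t\in\{0,1\}$, and a private message. A user with $d_t=1$ is \emph{rationed} and cannot adopt; otherwise she is \emph{served}. After her action, the government publishes a report $m_t$. It may also publish an initial report $m_0$. Messages and reports lie in standard Borel spaces. The public history is
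\[
 H_t=(m_0,a_1,m_1,\ldots,a_{t-1},m_{t-1}).
\]

The government's choices may be random and may depend on the state and on everything that has already happened. The only restriction is that, given $\theta$, the signal $\ell_t$ is independent of the treatment of user $t$ and of all earlier variables. A policy is \emph{uninformed} if its choices depend only on the public history and the government's own random draws.

\subsection{Payoffs and equilibrium}

A served user adopts exactly when her posterior probability of $\theta=1$, given $H_t$, her treatment, and $\ell_t$, is at least $c-s_t$. This determines behaviour recursively. Define
\[
 A_T=\E_0\sum_{t\leq T}a_t,\quad B_T=\E_1\sum_{t\leq T}(1-a_t),\quad
 S_T=\E\sum_{t\leq T}s_ta_t,\quad D_T=\E\sum_{t\leq T}d_t.
\]
We call $A_T$ \emph{false adoption} and $B_T$ \emph{missed adoption}. Expected total adoption is
\begin{equation}
 N_T=\frac{T+A_T-B_T}{2}.\label{eq:total}
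\end{equation}
Under full information it would be $T/2$, and it can exceed this level only through false adoption. If each adoption creates an external benefit $\eta\geq0$ and public funds carry an excess burden $\lambda\geq0$, welfare is
\begin{equation}
 W_T=\frac{1-c+\eta}{2}(T-B_T)+\frac{\eta-c}{2}A_T-\lambda S_T.\label{eq:welfare}
\end{equation}

Our bounds use the following quantity, defined for a nondecreasing function $g>0$ on $(0,1]$:
\begin{equation}
 M_T(g)=\int_0^1\min\left\{T,\frac1{g(x)}\right\}dx.\label{eq:M}
\end{equation}
It satisfies $M_T(g)/T\to0$, and $M_T(g)\geq1$ if $g\leq1$. The letter $C$ denotes a positive constant that may change from line to line. Unless we say otherwise, it depends only on $F_0$ and $c$. We write $f\asymp f'$ when $f'/C\leq f\leq Cf'$.

\subsection{The information in the public record}

Let $p_t=\Prb(\theta=1\mid H_t)$, and let $L_t=p_t/(1-p_t)$ be the public odds. When $0<L_t<\infty$, let $f_0$ and $f_1$ be the conditional densities of $(a_t,m_t)$ given $H_t$ in the two states. We measure the information released at date $t$ by the triangular discrimination
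\[
 \Delta_t=\int\frac{(f_1-f_0)^2}{f_1+f_0},
\]
and set $\Delta_t=0$ if $L_t\in\{0,\infty\}$. Suppose that an event determined by $(a_t,m_t)$ has conditional probability $v$ in one state and $v'$ in the other. The Cauchy--Schwarz inequality gives
\begin{equation}
 \Delta_t\geq\frac{(v-v')^2}{v+v'}\geq\frac{(v-v')^2}{2},
 \qquad\text{and hence}\qquad \Delta_t\geq\frac v6\quad\text{if }v'\leq\frac v2.\label{eq:event}
\end{equation}
The following lemma says that only a bounded amount of information can be released while the odds are near a given level.

\begin{lemma}\label{lem:budget}
Under every policy and for every $X>0$,
\[
 \E_0\sum_t\Delta_t\ind\{X\leq L_t\leq2X\}\leq\frac{21}{1+X},\qquad
 \E_1\sum_t\Delta_t\ind\{X\leq L_t\leq2X\}\leq\frac{21X}{1+X}.
\]
Moreover, $\Prb_0(L_t\geq X)\leq1/X$, $\Prb_1(L_t\leq X)\leq X$, and $\E\sum_tp_t^2(1-p_t)^2\Delta_t\leq1/4$.
\end{lemma}

\begin{proof}
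Under the measure $\mathbb Q=(X\Prb_0+\Prb_1)/(1+X)$, the conditional probability of $\theta=1$ is the martingale $\rho_t=L_t/(X+L_t)$. By Bayes' rule, the conditional variance of its next increment is
\[
 \rho_t^2(1-\rho_t)^2\int\frac{(f_1-f_0)^2}{\rho_tf_1+(1-\rho_t)f_0}\geq\rho_t^2(1-\rho_t)^2\Delta_t.
\]
The expected sum of these variances is at most the variance of $\theta$ under $\mathbb Q$, which is $X/(1+X)^2$. Taking $X=1$ gives the last claim. If $X\leq L_t\leq2X$, then $\rho_t(1-\rho_t)\geq2/9$. Since $81/4<21$, the displayed bounds follow from $\mathbb Q\geq X\Prb_0/(1+X)$ and $\mathbb Q\geq\Prb_1/(1+X)$. The two probability bounds hold because $L_t$ is the likelihood ratio of $H_t$.
\end{proof}

A wrong herd can thus last a long time only if each period releases little information. The results below identify which interventions can bring this about, and for which herd.

\section{Eligibility reporting and missed adoption}\label{sec:lottery}

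\subsection{The information in a contrary adoption}

A \emph{lottery programme} consists of a coverage $r\in[0,1)$ and a reporting rule $\pi$ with finitely many messages. Each user is eligible, $R_t=1$, with probability $r$, independently of everything else. An eligible user receives the rebate $c$, so she adopts after every signal. The report is drawn from $\pi(\cdot\mid R_t)$. Nobody is rationed and there are no private messages. Full disclosure reveals $R_t$, while opacity uses a constant report. The case $r=0$ is \emph{no programme}.

Let $u_m=(1-r)\pi(m\mid0)$ and $y_m=r\pi(m\mid1)$ be the ineligible and eligible masses that receive report $m$. Define
\begin{equation}
 I(v)=\sum_{m:\,u_m>0}\frac{(u_mv)^2}{u_mv+y_m},\qquad 0<v\leq1.\label{eq:I}
\end{equation}
This function is increasing. In a herd of non-adopters, an ineligible user adopts a good technology with some small probability $v$. Up to constants, $I(v)$ is the information released in such a period.

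\begin{theorem}\label{thm:lottery}
Fix $r_{\max}<1$. For every lottery programme with $r\leq r_{\max}$ and every $T\geq1$,
\[
 B_T\asymp M_T(I\circ\psi),\qquad
 rT\leq A_T\leq rT+C\{M_T(\varphi)+M_T(\psi)\}.
\]
The constants depend only on $F_0$, $c$, and $r_{\max}$. With no programme, also $A_T\geq M_T(\varphi)/C$.
\end{theorem}

The reporting rule appears in the first bound and is absent from the second. A wrong herd of adopters is corrected by users who decline, and everyone knows that these users were ineligible. A wrong herd of non-adopters is corrected by users who adopt without support. Whether they can be recognised depends on the report.

\subsection{Comparing certification with full disclosure}

Say that a rule \emph{certifies ineligibility} if $\pi(m\mid0)>0=\pi(m\mid1)$ for some $m$. The certificate of \citet{LZ} identifies some eligible users and pools a mass $y>0$ of them with all ineligible users. It never certifies ineligibility, and it gives
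\begin{equation}
 \frac1{I(v)}=\frac1{(1-r)v}+\frac y{(1-r)^2v^2}.\label{eq:certificate}
\end{equation}
Setting $y=r$ gives opacity, and setting $y=0$ gives full disclosure.

\begin{proposition}\label{prop:reversal}
Fix $r\in(0,1)$ and a reporting rule that does not certify ineligibility.
\begin{enumerate}
\item Missed adoption is bounded in $T$ if and only if $\int_0^1\psi(x)^{-2}dx<\infty$. Under full disclosure, it is bounded if and only if $\int_0^1\psi(x)^{-1}dx<\infty$.
\item Suppose that signals are Gaussian or have tail index $\alpha\geq1/2$. There is $T_0$ such that, for all $T\geq T_0$, $\eta\geq0$, and $\lambda\geq0$, full disclosure at the same coverage gives strictly higher total adoption and strictly higher welfare. The gap in adoption is of order $M_T(\psi^2)$.
\end{enumerate}
Here $T_0$ and the constants may depend on the programme.
\end{proposition}

\begin{center}\begin{minipage}{\textwidth}\centering
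\captionof{table}{Order of missed adoption under a fixed programme with $r>0$}\label{tab:missed}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Reporting rule & $\alpha<\frac12$ & $\alpha=\frac12$ & $\frac12<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\
\midrule
Certifies ineligibility & $1$ & $1$ & $1$ & $\log T$ & $T^{1-1/\alpha}$\\
Does not & $1$ & $\log T$ & $T^{1-1/(2\alpha)}$ & $T^{1/2}$ & $T^{1-1/(2\alpha)}$\\
\bottomrule
\end{tabular}
\end{minipage}\end{center}

Table \ref{tab:missed} gives the orders for power tails. The square has a statistical explanation. An identifiable event of probability $v$ is detected in about $1/v$ periods. If the same event is mixed with a steady flow of subsidised adoptions, observers must detect a change of size $v$ in a frequency, which takes about $1/v^2$ periods. Certifying some eligible users reduces this flow but leaves the exponent unchanged. Certifying any positive share of ineligible users restores the exponent of full disclosure.

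\section{The reach of hidden intervention}\label{sec:main}

\subsection{The largest amount of false adoption}

We now allow every policy. Define
\begin{equation}
 K(T,D)=\sup_{0<x\leq1}x\min\left\{T,\frac D{\varphi(x)}\right\}.\label{eq:K}
\end{equation}

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $F_0$ and $c$, such that the following statements hold for all $T\geq1$ and $S,D\in[0,T]$.
\begin{enumerate}
\item Every policy with $S_T\leq S$ and $D_T\leq D$ satisfies
\begin{equation}
 A_T\leq C\{M_T(\varphi)+S+K(T,D)\}.\label{eq:upper}
\end{equation}
If each report $m_t$ reveals $d_t$, then $K(T,D)$ can be replaced by $D$.
\item Some uninformed policy with $S_T\leq S$ and $D_T\leq D$, using no messages or reports, satisfies
\[
 A_T\geq\frac1C\{M_T(\varphi)+S+K(T,D)\}.
\]
\item Some uninformed policy with $D_T\leq D$, using no rebates, messages, or reports, satisfies $A_T\geq K(T,D)/C$ and $B_T\leq D+CM_T(\psi)$.
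\end{enumerate}
\end{theorem}

At $D=0$, the bound is reached, up to a constant factor, either by doing nothing or by openly paying as many users as the budget allows. Secret eligibility, correlated offers, private messages, and knowledge of the state together improve on these two policies by at most that factor.

The intuition is as follows. A wrong herd of adopters is threatened by the rare user with very bad news. The government cannot tell who she is, so it can silence her with money only by paying a substantial share of all users. Otherwise she sometimes declines, and her decision carries information whatever messages she received. Lemma \ref{lem:budget} then limits the life of the herd.

Rationing leaves her decision alone and supplies another explanation for it. Consider a herd whose public odds are of order $1/x$. Such a herd forms in the bad state with probability of order $x$, and its users decline at a rate of about $\varphi(x)$. The government secretly tosses a coin. After heads it serves everyone. After tails it rations just enough users that a good technology is passed over as often as a bad technology would be after heads. Observers can never separate these two explanations. The scheme uses about $\varphi(x)$ units of rationing per period, so it can run for $\min\{T,D/\varphi(x)\}$ periods. Choosing $x$ gives \eqref{eq:K}.

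\subsection{Comparing rebates with rationing}

For tail index $\alpha\leq1$, we have $K(T,D)\asymp D$, and both instruments have bounded multipliers. For $\alpha>1$, we have $M_T(\varphi)\asymp T^{1-1/\alpha}$ and $K(T,D)\asymp T^{1-1/\alpha}D^{1/\alpha}$, which gives \eqref{eq:headline}. The next result counts adoption in both states, including the adoption that rationing directly prevents.

\begin{proposition}\label{prop:compare}
Suppose that signals have tail index $\alpha>1$, and let $N_T^0$ be total adoption with no programme. There are constants $n_0$ and $\varepsilon>0$ such that the following statements hold.
\begin{enumerate}
\item If $n_0\leq n\leq\varepsilon T^{(2\alpha-2)/(2\alpha-1)}$, the opaque lottery with coverage $n/T$ lowers total adoption:
\[
 N_T^0-N_T\asymp n^{1/(2\alpha)}T^{1-1/\alpha}.
\]
\item Every policy without rationing and with $S_T\leq n\leq T$ has
\[
 N_T-N_T^0\leq C(n+T^{1-1/\alpha}).
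\]
\item If $n_0\leq n\leq\varepsilon T$, the supremum of $N_T-N_T^0$ over policies with no rebates and $D_T\leq n$ is of order $n^{1/\alpha}T^{1-1/\alpha}$. An uninformed policy attains this order.
\end{enumerate}
\end{proposition}

For example, let $\alpha=2$ and $n=T^{1/2}$, with $T$ large. Secretly giving the technology to $n$ randomly chosen users lowers adoption by an amount of order $T^{5/8}$. No use of the same money raises it by more than order $T^{1/2}$. Secretly turning away $n$ users can raise it by an amount of order $T^{3/4}$.

\section{Optimal rationing in the long run}\label{sec:longrun}

Theorem \ref{thm:main} gives orders of magnitude. Under a shape restriction, the long-run problem has an exact solution. Fix weights $w_1,w_0>0$ on adoption in the two states, and let
\[
 V_T=\frac1T\,\E\sum_{t\leq T}w_\theta a_t.
\]
With $w_1=w_0=1$, this is the adoption rate. If $\eta>c$, the weights $w_1=1-c+\eta$ and $w_0=\eta-c$ give $W_T/T=V_T-\lambda S_T/T$. With no programme, $V_T\to w_1/2$ by Theorem \ref{thm:lottery}. Define
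\begin{equation}
 \gamma(z)=\frac{\Fb_0(z)}{\Fb_1(z)},\qquad h(z)=z\gamma(z),\qquad
 \Lambda=\sup_{z>0}\Fb_0(z)\left\{w_1+w_0\frac{h(z)}\kappa\right\}.\label{eq:Lambda}
\end{equation}
By \eqref{eq:basic}, $0<\gamma<1$ and $h\leq1$.

\begin{theorem}\label{thm:longrun}
Suppose that $c\geq1/2$, that $\log\ell_t$ has a positive log-concave density in state $0$, and that $\varphi(x)/x\to0$ as $x\to0$. Then $\Lambda>w_1$, and the following statements hold.
\begin{enumerate}
\item There is $C$, depending only on $F_0$, $c$, $w_0$, and $w_1$, such that every policy satisfies
\[
 V_T\leq\frac\Lambda2+C\left(\frac{S_T}T+\frac1{\sqrt T}\right)\qquad\text{for all }T.
\]
\item For every $\varepsilon>0$, some uninformed policy with no rebates, no private messages, and one public announcement satisfies $\liminf_TV_T\geq\Lambda/2-\varepsilon$.
\end{enumerate}
\end{theorem}

Thus $\Lambda/2$ is the long-run value among all policies with $S_T=o(T)$, whether or not the government knows the state. If $\eta>c$ and $\lambda$ is at least the constant in (i), it is also the long-run value of welfare per user among all policies.

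To interpret \eqref{eq:Lambda}, suppose that served users adopt when $\ell_t\geq z$. If everyone is served in the bad state and a share $\gamma(z)$ is served in the good state, the adoption rate is $\Fb_0(z)$ in both, and learning stops. Being served is then mildly bad news, so users choose the cutoff $z$ when the public odds are $\kappa/h(z)$. If these odds are reached with certainty in the good state, they are reached with probability $h(z)/\kappa$ in the bad state. A higher cutoff makes the wrong herd more likely but reduces adoption within it.

An uninformed government cannot ration according to the state. In Appendix \ref{app:longrun}, it first draws a secret intensity of rationing. The intensities are spaced so that a good technology at one intensity looks exactly like a bad technology at the next lower one. Observers eventually narrow the possibilities down to one such pair. The government then relaxes rationing until the lower intensity of the pair is zero.

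Gaussian signals satisfy the assumptions on $F_0$. For $\sigma=1/2$ and $c=0.6$, the cutoff $z=0.45$ gives $\Fb_0(z)\approx0.911$ and $\gamma(z)\approx0.94$. Turning away about six per cent of users in the good state then raises the long-run adoption rate from $0.50$ to about $0.58$.

\section{Application and limits of the results}\label{sec:limits}

\subsection{Free distribution and disclosure rules}

A lottery programme describes the continuing free distribution of a technology to randomly chosen households. Proposition \ref{prop:reversal} suggests that the valuable record in such a programme is the one showing that a household paid for itself. Publishing even a sample of these records restores the order of missed adoption under full disclosure.

The government can also be read as a seller. For a regulator who wants to limit purchases of bad products, Theorem \ref{thm:main} ranks two disclosure requirements. Requiring the seller to disclose discounts changes the worst case by at most a constant factor. Requiring it to disclose which customers were turned away replaces $K(T,D)$ by at most $D$.

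\subsection{The role of the assumptions}

Our results do not contradict those of \citet{LZ}, whose model has two users and a binary early signal. We need unbounded signals, and the welfare comparison concerns long horizons. We have omitted their administrative cost, which cancels in comparisons at a fixed coverage, and their additional benefit from early adoption. Theorem \ref{thm:lottery} concerns rebates that induce adoption after every signal. Smaller rebates leave an eligible adoption informative. They are covered by Theorem \ref{thm:main}, but we do not claim that they backfire.

A bounded multiplier need not be small. The constants depend on the signal distribution and can be large when signals are weak. The upper bounds also rely on every user seeing the full history of actions, and they need not hold if the government can censor it. Finally, the rationing policies require commitment, and they require that rationed users cannot publicly identify themselves. They lower users' own long-run payoffs, so their social value comes entirely from the externality.

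\section{Conclusion}\label{sec:conclusion}

With unbounded signals and a public history, a wrong herd ends when somebody acts against it and is believed. A hidden subsidy makes contrary adoption less credible, and so prolongs herds that reject a good technology. Its effect on adoption of a bad technology is at most proportional to its cost, beyond the order of the mistakes that occur anyway. Hidden rationing makes contrary non-adoption less credible. When signals have thin tails, it can sustain adoption out of all proportion to the number of users turned away.

\newpage
\appendix

\section{Proofs for lottery programmes}\label{app:lottery}

We use two elementary facts. First, a nonnegative martingale started at $x$ reaches $kx$ with probability at most $1/k$ (Ville's inequality). Second, for nondecreasing $g>0$ and $b\in(0,1]$,
\begin{equation}
 M_T(g)\leq\sum_{j\geq0}2^{-j}\min\left\{T,\frac1{g(b2^{-j})}\right\}\leq\frac2bM_T(g).\label{eq:dyadic}
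\end{equation}
Indeed, $G=\min\{T,1/g\}$ is nonincreasing, so the sum lies between $\int_0^1G(bx)dx$ and twice this integral. The integral lies between $M_T(g)$ and $M_T(g)/b$.

\subsection{Proof of Theorem \ref{thm:lottery}}

\begin{proof}
Put $x_t=L_t/\kappa$. Eligibility is independent of the state and the history, so an ineligible user adopts exactly when $\ell_t\geq1/x_t$. The same histories have positive probability in both states. Hence $x_t$ is a positive martingale under $\Prb_0$.

\emph{Step 1: the information in one period.} Write $x=x_t$ and $v_\theta=\Fb_\theta(1/x)$. The outcome $(1,m)$ has probability $y_m+u_mv_\theta$, and $(0,m)$ has probability $u_m(1-v_\theta)$. Thus
\begin{equation}
 \Delta_t=\sum_{m:\,u_m>0}\frac{u_m^2(v_1-v_0)^2}{2y_m+u_m(v_1+v_0)}+\frac{(1-r)(v_1-v_0)^2}{2-v_1-v_0}.\label{eq:onestep}
\end{equation}
The Cauchy--Schwarz inequality gives the first of the bounds
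\begin{equation}
 (1-r)^2v^2\leq I(v)\leq v.\label{eq:Ibounds}
\end{equation}
If $x\leq1/2$, then $v_1=\psi(x)$ and $v_0\leq xv_1\leq v_1/2$. The sum in \eqref{eq:onestep} lies between $I(v_1)/8$ and $I(v_1)$, and the last term is at most $2(1-r)v_1^2$. Therefore
\begin{equation}
 \frac{I(\psi(x))}8\leq\Delta_t\leq\frac{3I(\psi(x))}{1-r}\qquad(x\leq1/2).\label{eq:low}
\end{equation}
If $x\geq2$, non-adoption has probability $(1-r)\varphi(1/x)$ in state $0$, and at most $1/x$ times this in state $1$. By \eqref{eq:event},
\begin{equation}
 \Delta_t\geq\frac{(1-r)\varphi(1/x)}6\qquad(x\geq2).\label{eq:high}
\end{equation}
On $[1/2,2]$, the last term of \eqref{eq:onestep} is at least $1/C$, by \eqref{eq:basic} and continuity. By Lemma \ref{lem:budget}, the expected number of dates with $x_t\in[1/2,2]$ is at most $C$ in either state.

\emph{Step 2: upper bounds.} For $j\geq0$, call $[2^{-j-2},2^{-j-1}]$ the $j$th low band and $[2^{j+1},2^{j+2}]$ the $j$th high band. By Lemma \ref{lem:budget} and \eqref{eq:low}, the expected number of dates $t\leq T$ at which $x_t$ is in the $j$th low band is, in state $1$, at most
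\[
 C2^{-j}\min\{T,1/I(\psi(2^{-j-2}))\}.
\]
These terms sum to at most $CM_T(I\circ\psi)$ by \eqref{eq:dyadic}. In the $j$th high band, the probability of non-adoption in state $1$ is at most $(1-r)\varphi(1/x)/x\leq3\cdot2^{-j}\Delta_t$. By Lemma \ref{lem:budget}, the high bands together contribute at most $C$ to $B_T$. Since $M_T(I\circ\psi)\geq1$, this proves the upper bound on $B_T$.

Next, $A_T=rT+(1-r)\E_0\sum_{t\leq T}\Fb_0(1/x_t)$. By Lemma \ref{lem:budget} and \eqref{eq:high}, the expected number of dates in the $j$th high band is, in state $0$, at most $C2^{-j}\min\{T,1/\varphi(2^{-j-2})\}$. In a low band, \eqref{eq:Ibounds} and \eqref{eq:low} give
\[
 \Fb_0(1/x)\leq x\psi(x)\leq x\min\{1,C\Delta_t/\psi(x)\}.
\]
The $j$th low band therefore contributes at most $C2^{-j}\min\{T,1/\psi(2^{-j-2})\}$. Summing with \eqref{eq:dyadic} gives the stated bounds on $A_T$.

\emph{Step 3: the lower bound on $B_T$.} Let $E$ be the event that $x_t<4x_1$ for all $t$, where $x_1=1/\kappa$. By Ville's inequality, $\Prb_0(E)\geq3/4$. Put $b=F_1(\kappa/4)\in(0,1)$. If $x_t<4x_1$, then $\Prb_1(a_t=0\mid H_t)\geq(1-r)b$. In that case also $x_{t+1}\geq bx_t$, because adoption weakly raises the odds and non-adoption multiplies them by $F_1(1/x_t)/F_0(1/x_t)\geq b$. A change of measure gives
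\begin{equation}
 B_T=\sum_{t\leq T}\E_0[L_t\Prb_1(a_t=0\mid H_t)]\geq(1-r)b\kappa\,\E_0\Big[\ind_E\sum_{t\leq T}x_t\Big].\label{eq:change}
\end{equation}

We show that the odds take a long time to fall through any given level. Fix $X\leq X_0:=\min\{x_1/2,1/8\}$, and put
\[
 \bar\Delta=\frac{3I(\psi(4X))}{1-r},\qquad n=\left\lfloor\frac1{96\bar\Delta}\right\rfloor.
\]
Let $\tau$ be the first date with $x_t\leq X$. If $\tau<\infty$, let $\tau'$ be the first date $t\geq\tau$ at which $x_t\geq4X$, $x_t\leq x_\tau/2$, or $t=\tau+n$. Given $H_\tau$, the event $x_{\tau'}\geq4X$ has $\Prb_0$-probability at most $1/4$.

Let $Y_t=x_t/x_\tau$ and $g(Y)=(Y-1)^2/(Y+1)=Y-3+4/(Y+1)$. The one-period likelihood ratio $\zeta=Y_{t+1}/Y_t$ has conditional mean one under $\Prb_0$. Hence
\begin{align*}
 \E_0[g(Y_{t+1})-g(Y_t)\mid H_t]
 &=\E_0\left[\frac{4Y_t^2(\zeta-1)^2}{(Y_t+1)^2(Y_t\zeta+1)}\,\Big|\,H_t\right]\\
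 &\leq4\,\E_0\left[\frac{(\zeta-1)^2}{\zeta+1}\,\Big|\,H_t\right]=4\Delta_t,
\end{align*}
where we used $(Y+1)^2(Y\zeta+1)\geq Y^2(\zeta+1)$. For $\tau\leq t<\tau'$, we have $x_t<4X\leq1/2$, so $\Delta_t\leq\bar\Delta$ by \eqref{eq:low}. It follows that $\E_0[g(Y_{\tau'})\mid H_\tau]\leq4n\bar\Delta\leq1/24$. Since $g\geq1/6$ on $(0,1/2]$, the event $x_{\tau'}\leq x_\tau/2$ also has conditional probability at most $1/4$.

With $\Prb_0$-probability at least $1/4$, therefore, $E$ occurs and neither of these two events does. On $E$, we have $x_\tau\geq bX$ whenever $\tau<\infty$. So with probability at least $1/4$, $E$ occurs and $x_t\geq bX/2$ for all $t\leq n+1$. Note that $n+1\geq1/(96\bar\Delta)$.

Apply this to each $X_j=2^{-j}X_0$. Every $x>0$ satisfies $x\geq\sum_j(bX_j/4)\ind\{x\geq bX_j/2\}$. Consequently,
\[
 \E_0\Big[\ind_E\sum_{t\leq T}x_t\Big]\geq\sum_{j\geq0}\frac{bX_j}{16}\min\left\{T,\frac{1-r}{288\,I(\psi(4X_j))}\right\}.
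\]
Together with \eqref{eq:change} and \eqref{eq:dyadic}, this gives $B_T\geq M_T(I\circ\psi)/C$.

Finally, with no programme $I(v)=v$. Interchanging the two states and the two actions replaces $c$ by $1-c$, exchanges $\varphi$ with $\psi$, and exchanges $A_T$ with $B_T$. Ties have probability zero. Step 3 then gives $A_T\geq M_T(\varphi)/C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reversal}}

\begin{proof}
Constants may now depend on the programme. If the rule does not certify ineligibility, then $I(v)\leq v^2\sum_{m:u_m>0}u_m^2/y_m$, and \eqref{eq:Ibounds} gives $I(v)\asymp v^2$. If message $m$ certifies ineligibility, then $u_mv\leq I(v)\leq v$. By Theorem \ref{thm:lottery}, missed adoption is of order $M_T(\psi^2)$ in the first case and $M_T(\psi)$ in the second. Monotone convergence proves (i), and direct integration gives Table \ref{tab:missed}.

Under the assumptions of (ii), $M_T(\psi)=o(M_T(\psi^2))$. For power tails this can be read from the table. For Gaussian signals, $\log\psi(x)\sim-(\log x)^2/(2\sigma^2)$ as $x\to0$. For $k=1,2$, the set $\{x:\psi(x)^k<1/t\}$ thus has length $\exp\{-(\sigma+o(1))\sqrt{(2/k)\log t}\}$. Integrating this length over $t\in(0,T)$ gives
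\[
 M_T(\psi^k)=T\exp\big\{-(\sigma+o(1))\sqrt{(2/k)\log T}\big\},
\]
which proves the claim.

Let primes denote full disclosure. Since $\varphi=\psi$, Theorem \ref{thm:lottery} gives $B_T-B_T'\asymp M_T(\psi^2)$ for large $T$, and $|A_T-A_T'|\leq CM_T(\psi)$. Equation \eqref{eq:total} gives the gap in adoption. Expenditure is $crT$ under both rules, and $|\eta-c|\leq\max\{1,\kappa\}(1-c+\eta)$. Hence
\[
 W_T'-W_T\geq\frac{1-c+\eta}2\big\{B_T-B_T'-\max\{1,\kappa\}|A_T-A_T'|\big\}.
\]
The expression in braces does not depend on $\eta$ or $\lambda$, and it is positive for large $T$.
\end{proof}

\section{Proofs for general policies}\label{app:main}

\subsection{Notation for one period}\label{app:notation}

Fix a date and a public history $H$, and suppress $t$. Define
\begin{align*}
 q_\theta&=\Prb_\theta(a=1\mid H),& \hat q_\theta&=\Prb_\theta(a=1,\,s<c/2\mid H),\\
 e_\theta&=\E_\theta[sa\mid H],& \delta_\theta&=\Prb_\theta(d=1\mid H).
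\end{align*}
Let $e=pe_1+(1-p)e_0$ and $\delta=p\delta_1+(1-p)\delta_0$. Then
\begin{equation}
 q_0\leq\hat q_0+2e_0/c.\label{eq:paid}
\end{equation}
Summing over $t\leq T$, we have $\E\sum e=S_T$, $\E\sum\delta=D_T$, $\E_\theta\sum e_\theta\leq2S_T$, and $\E_\theta\sum\delta_\theta\leq2D_T$.

Put $\kappa'=c/(2-c)<\kappa$. A user with $s<c/2$ adopts only if her posterior odds exceed $\kappa'$. A served user declines only if they are below $\kappa$. Both events are determined by her information. When $0<L<\infty$, averaging over each of them gives
\begin{equation}
 L\hat q_1\geq\kappa'\hat q_0,\qquad
 L\,\Prb_1(a=0,d=0\mid H)\leq\kappa\,\Prb_0(a=0,d=0\mid H).\label{eq:obedience}
\end{equation}
When $L=0$, the user knows that $\theta=0$, so $\hat q_0=0$.

For $0<L<\infty$, let $\xi$ be the likelihood ratio of the treatment given $H$. Formally, it is the density, with respect to the treatment's law in state $0$, of the absolutely continuous part of its law in state $1$. Then $\E_0[\xi\mid H]\leq1$, and the user's posterior odds are $L\xi\ell$, almost surely in state $0$.

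\subsection{The upper bound in Theorem \ref{thm:main}}

\begin{proof}
We have $A_T=\E_0\sum q_0$, and $L<\infty$ almost surely in state $0$. We divide the dates according to the public odds.

\emph{Low odds: $L\leq\kappa'/4$.} Suppose that $q_0>4e_0/c$. By \eqref{eq:paid}, $\hat q_0>q_0/2$, so $L>0$. By \eqref{eq:obedience}, $q_1\geq\kappa'q_0/(2L)\geq2q_0$. Then \eqref{eq:event} gives $\Delta\geq q_1/6\geq\kappa'q_0/(12L)$. In all cases, therefore,
\[
 q_0\leq\frac{4e_0}c+\frac{12L\Delta}{\kappa'}.
\]
Apply Lemma \ref{lem:budget} to the bands $[2^{-j-3}\kappa',2^{-j-2}\kappa']$, $j\geq0$. The factor $L$ makes the resulting series geometric. These dates contribute at most $C(1+S)$.

\emph{Intermediate odds: $\kappa'/4<L<4\kappa$.} The value of the private signal at odds $L$ is
\[
 v(L)=(1-c)p\Fb_1(\kappa/L)-c(1-p)\Fb_0(\kappa/L)-\max\{p-c,0\}.
\]
This function is continuous. It is positive because the signal moves the posterior strictly to either side of $c$ with positive probability. Let $v_*>0$ be its minimum on $[\kappa'/4,4\kappa]$.

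The user could adopt exactly when she is served and $\ell\geq\kappa/L$. Given $H$, this rule yields at least $\max\{p-c,0\}+v_*-\delta$. Her actual expected payoff is
\[
 (p-c)q_0+(1-c)p(q_1-q_0)+e\leq\max\{p-c,0\}+|q_1-q_0|+e.
\]
Hence $v_*\leq|q_1-q_0|+e+\delta$. By \eqref{eq:event}, $|q_1-q_0|\leq\sqrt{2\Delta}\leq v_*/2+\Delta/v_*$. Thus $1\leq C(\Delta+e+\delta)$ at each such date. The range is covered by finitely many bands, and $\Prb_0\leq2\Prb$. By Lemma \ref{lem:budget}, the expected number of these dates in state $0$ is at most $C(1+S+D)$.

\emph{High odds: $4\kappa\leq L<\infty$.} We again count dates in state $0$. The expected number with $\delta_0+2e_0/c>1/4$ is at most $C(S+D)$. Consider the remaining dates. Put $x=\kappa'/(4L)<1$ and $\nu_\theta=\Prb_\theta(a=0,d=0\mid H)$.

Markov's inequality gives $\Prb_0(\xi>4\mid H)\leq1/4$. A served user with $s\geq c/2$ either adopts and is paid, or declines. This treatment therefore has probability at most $2e_0/c+\nu_0$ in state $0$. It follows that
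\[
 \Prb_0(d=0,\ s<c/2,\ \xi\leq4\mid H)\geq\tfrac34-\delta_0-2e_0/c-\nu_0\geq\tfrac12-\nu_0.
\]
On this event, a user with $\ell\leq x$ has odds at most $\kappa'$ and declines. Her signal is independent of her treatment given the state, so $\nu_0\geq(1/2-\nu_0)\varphi(x)$. Together with \eqref{eq:obedience}, this gives
\begin{equation}
 \nu_0\geq\varphi(x)/4,\qquad \nu_1\leq\nu_0/4.\label{eq:decline}
\end{equation}

Suppose first that $\delta_1\leq\varphi(x)/16$. Non-adoption then has probability $\delta_1+\nu_1\leq\nu_0/2$ in state $1$, and at least $\nu_0$ in state $0$. By \eqref{eq:event},
\begin{equation}
 \Delta\geq\varphi(x)/24.\label{eq:clean}
\end{equation}
By Lemma \ref{lem:budget}, the expected number of dates that satisfy \eqref{eq:clean} and have $L\in[2^{j+2}\kappa,2^{j+3}\kappa]$ is at most $C2^{-j}\min\{T,1/\varphi(b2^{-j})\}$, where $b=\kappa'/(32\kappa)$. By \eqref{eq:dyadic}, the total is at most $CM_T(\varphi)$.

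Suppose next that $\delta_1>\varphi(x)/16$, and denote the set of these dates by $\mathcal T$. If $D=0$, it is almost surely empty. Otherwise, \eqref{eq:K} implies that on $\mathcal T$
\[
 x\leq K(T,D)\max\left\{\frac1T,\frac{\varphi(x)}D\right\}\leq K(T,D)\left(\frac1T+\frac{16\delta_1}D\right).
\]
Changing measure from state $0$ to state $1$, we obtain
\[
 \E_0|\mathcal T|=\E_1\sum_{t\in\mathcal T}\frac1{L_t}
 =\frac4{\kappa'}\,\E_1\sum_{t\in\mathcal T}x
 \leq\frac{4\cdot33}{\kappa'}K(T,D).
\]

Add the contributions. Since $M_T(\varphi)\geq1$, and since taking $x=1$ in \eqref{eq:K} gives $K(T,D)\geq D$, we obtain \eqref{eq:upper}.

If the report reveals $d$, the event $\{a=0,d=0\}$ is public. Then \eqref{eq:decline} and \eqref{eq:event} give \eqref{eq:clean} for every value of $\delta_1$. The set $\mathcal T$ needs no separate treatment, and $A_T\leq C\{M_T(\varphi)+S+D\}$.
\end{proof}

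\subsection{The lower bounds in Theorem \ref{thm:main}}

\begin{proof}
We first prove (iii).

\emph{Step 1: an initial run of adoptions.} With no programme, let $l_t$ be the public odds after users $1,\ldots,t-1$ have all adopted. With $\gamma$ as in \eqref{eq:Lambda}, we have $l_1=1$ and $l_{t+1}=l_t/\gamma(\kappa/l_t)$. Since $\gamma$ is continuous and below one, $l_t$ increases to infinity. Also $l_{t+1}\leq l_t/\Fb_0(\kappa)$.

A user who declines leaves the public odds at most $\kappa$. Starting from odds $L\geq2\kappa$, and summing over the date of the first such user, we find that anyone ever declines with probability at most $\kappa/L\leq1/2$ in state $1$. The run reaches odds $2\kappa$ after finitely many steps. Hence, in state $1$, all users adopt with some probability $\beta>0$. In state $0$, the first $t-1$ users all adopt with probability at least $\beta/l_t$.

Choose $x\in(0,1]$ at which the expression in \eqref{eq:K} is at least $K(T,D)/2$. Put
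\[
 T'=\lfloor\min\{T,D/\varphi(x)\}\rfloor,\qquad \gamma_0=\Fb_0(1),\qquad L^*=\frac{3(1+\kappa)}{\gamma_0x}.
\]
Let $t_0\geq2$ be the first date with $l_t\geq L^*$, and let $E$ be the event that all users before $t_0$ adopt. Since $l_{t_0}\leq L^*/\Fb_0(\kappa)$, we have $\Prb_0(E)\geq x/C$.

\emph{Step 2: the policy.} The government secretly draws a fair coin $Z\in\{0,1\}$. It does nothing before $t_0$, and nothing at all outside $E$. On $E$, consider the likelihood of the actions from $t_0$ to $t-1$ under each pair $(\theta,Z)$. Let $U_t$ and $Y_t$ be the likelihoods under $(1,0)$ and $(0,1)$, each divided by the likelihood under $(0,0)$. Call date $t$ \emph{active} if $E$ occurs, $t_0\leq t\leq T'$, and $Y_{t_0},\ldots,Y_t\leq2$. This is determined by the public history.

At an active date, let $z_t$ be the smallest solution in $(0,x]$ of
\begin{equation}
 z\,l_{t_0}\frac{U_t+\gamma(z)}{1+\gamma(z)Y_t}=\kappa.\label{eq:fixed}
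\end{equation}
A solution exists. The left side is continuous and tends to zero with $z$. At $z=x$ it is at least $xL^*\gamma_0/3>\kappa$, because $\gamma(x)\geq\Fb_0(x)\geq\gamma_0$. If $Z=1$, the user is served with probability $\gamma(z_t)$. If $Z=0$, or if the date is not active, she is served for sure.

We claim that $(1,1)$ and $(0,0)$ have equal likelihoods at every active date. This holds at $t_0$. If it holds at $t$, the odds of a served user before she sees her signal are $l_{t_0}(U_t+\gamma(z_t))/(1+\gamma(z_t)Y_t)$. By \eqref{eq:fixed}, she adopts exactly when $\ell_t\geq z_t$. Adoption thus has probability $\gamma(z_t)\Fb_1(z_t)=\Fb_0(z_t)$ under $(1,1)$, as it does under $(0,0)$. The claim follows by induction.

\emph{Step 3: the counts.} At an active date, the probability of rationing is at most $1-\gamma(z_t)\leq F_0(z_t)\leq\varphi(x)$. Hence $D_T\leq T'\varphi(x)\leq D$.

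Under $(0,0)$, the ratio $Y_t$ is a nonnegative martingale started at one. It stays at or below two with probability at least $1/2$. For $t_0\leq t\leq T'$, it follows that $\Prb_0(a_t=1)\geq\Prb_0(E)\gamma_0/4$. For $t<t_0$, we have $\Prb_0(a_t=1)\geq\Prb_0(E)$. Thus
\[
 A_T\geq\frac{xT'}C\geq\frac{K(T,D)/2-1}C.
\]
The first user alone gives $A_T\geq\Fb_0(\kappa)$. Combining the two bounds gives $A_T\geq K(T,D)/C$.

In state $1$, non-adoption at an active date has probability $F_1(z_t)$ if $Z=0$ and $F_0(z_t)$ if $Z=1$. Both are at most $\varphi(x)$, so active dates contribute at most $D$ to $B_T$. At any other date, the user adopts exactly when $\ell_t\geq\kappa/L_t$. Step 1 of the proof of Theorem \ref{thm:lottery} applies to these dates with $r=0$. So does Step 2, which otherwise uses only Lemma \ref{lem:budget}. They contribute at most $CM_T(\psi)$. This proves (iii).

For (ii), compare three policies. No programme gives $A_T\geq M_T(\varphi)/C$ by Theorem \ref{thm:lottery}. Offering the rebate $c$ to the first $\lfloor S\rfloor$ users costs at most $S$ and gives $A_T\geq S-1$. The policy just constructed gives $A_T\geq K(T,D)/C$. Since $M_T(\varphi)\geq1$, the best of the three satisfies the stated bound.
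\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Write $M=T^{1-1/\alpha}$, so that $M_T(\varphi)\asymp M$. With no programme, false and missed adoption are both at most $CM$, and hence $|N_T^0-T/2|\leq CM$.

For (i), take $\varepsilon\leq1/2$, so that $r=n/T\leq1/2$, and take $n_0\geq1$. Theorem \ref{thm:lottery} and \eqref{eq:certificate} with $y=r$ give
\[
 B_T\asymp M+\int_0^1\min\{T,rx^{-2\alpha}\}dx\asymp M+T(r/T)^{1/(2\alpha)}\asymp n^{1/(2\alpha)}M.
\]
They also give $0\leq A_T\leq n+CM$. On the stated range, the ratios of $M$ and $n$ to $n^{1/(2\alpha)}M$ are at most $n_0^{-1/(2\alpha)}$ and $\varepsilon^{1-1/(2\alpha)}$. For large $n_0$ and small $\varepsilon$, equation \eqref{eq:total} gives (i).

Statement (ii) and the upper bound in (iii) follow from $N_T\leq(T+A_T)/2$ and Theorem \ref{thm:main}(i), since $K(T,n)\asymp n^{1/\alpha}M$. The policy in Theorem \ref{thm:main}(iii) has
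\[
 N_T-N_T^0\geq\frac{n^{1/\alpha}M}C-n-CM.
\]
The ratios of $M$ and $n$ to $n^{1/\alpha}M$ are at most $n_0^{-1/\alpha}$ and $\varepsilon^{1-1/\alpha}$. This gives the lower bound in (iii).
\end{proof}

\section{Proof of the long-run characterisation}\label{app:longrun}

The assumptions of Theorem \ref{thm:longrun} hold throughout this appendix. As $z\to0$, we have $h(z)\sim z$ and $F_0(z)=o(z)$. The expression maximised in \eqref{eq:Lambda} is then $w_1+w_0z/\kappa+o(z)$, so $\Lambda>w_1$.

\subsection{The upper bound}

Define $\chi$ on $[0,1)$ by $\chi(0)=0$ and $\chi(\Fb_0(z))=\Fb_1(z)/z$.

\begin{lemma}\label{lem:shape}
The function $h$ is nondecreasing and $\chi$ is convex.
\end{lemma}

\begin{proof}
Let $g_\theta$ be the density of $\log\ell_t$ in state $\theta$. Since $g_1(y)=e^yg_0(y)$, both densities are log-concave. A log-concave density has a log-concave survival function, or equivalently a nondecreasing hazard rate \citep{BB}. Now
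\[
 \frac1{h(z)}=\E_0[\ell_t/z\mid\ell_t\geq z]=1+\int_0^\infty e^v\frac{\Fb_0(ze^v)}{\Fb_0(z)}\,dv,
\]
and the ratio under the integral is nonincreasing in $z$. This proves the first claim. Differentiating in $y=\log z$ gives
\[
 \chi'(\Fb_0(e^y))=1+\frac{\Fb_1(e^y)}{g_1(y)}.
\]
The right side is nonincreasing in $y$, and $\Fb_0(e^y)$ is decreasing in $y$. Hence $\chi'$ is nondecreasing. As $\chi$ is continuous at zero, it is convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:longrun}(i)]
Use the notation of Appendix \ref{app:notation}. The value of a period, given the public history, is $P=w_1pq_1+w_0(1-p)q_0$. We show that
\begin{equation}
 P\leq p\Lambda+C\{e+p(1-p)|q_1-q_0|\}.\label{eq:flow}
\end{equation}
Let $\bar L=w_0/(\Lambda-w_1)$. If $L\geq\bar L$, then $P\leq w_1p+w_0(1-p)\leq p\Lambda$. If $L=0$, then $P\leq Ce$ by \eqref{eq:paid}. Suppose that $0<L<\bar L$.

A served user with $s<c/2$ and $\xi>0$ uses the cutoff $z=\kappa(s)/(L\xi)$, where $\kappa(s)=(c-s)/(1-c+s)$. Put $Q=\Fb_0(z)$ for these treatments and $Q=0$ for all others. Then $\E_0[Q\mid H]=\hat q_0<1$. On $[0,c/2]$, we have $\kappa/\kappa(s)\leq1+Cs$. For the first group of treatments, therefore,
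\[
 \kappa\chi(Q)=\frac\kappa{\kappa(s)}L\xi\Fb_1(z)\leq L(1+Cs)\xi\Fb_1(z).
\]
Take expectations in state $0$, and recall that $\xi$ changes the measure to state $1$. Jensen's inequality gives
\[
 \kappa\chi(\hat q_0)\leq L(q_1+Ce_1).
\]

If $\hat q_0>0$, write $\hat q_0=\Fb_0(\hat z)$ and $\hat h=h(\hat z)$. Otherwise put $\hat h=0$. In both cases $\hat q_0=\hat h\chi(\hat q_0)$, $\hat h\leq1$, and $\hat q_0(w_1+w_0\hat h/\kappa)\leq\Lambda$. The last display thus gives $(1-p)\hat q_0\leq p(q_1+Ce_1)\hat h/\kappa$. Using \eqref{eq:paid} twice,
\[
 P\leq pq_1\Big(w_1+w_0\frac{\hat h}\kappa\Big)+Ce\leq p\Lambda+C\{e+pe_0+p|q_1-q_0|\}.
\]
Since $L<\bar L$, we have $pe_0\leq\bar Le$ and $p\leq(1+\bar L)p(1-p)$. This proves \eqref{eq:flow}.

Finally, $\E p_t=1/2$. By \eqref{eq:event}, Lemma \ref{lem:budget}, and the Cauchy--Schwarz inequality, the expected sum of $p(1-p)|q_1-q_0|$ over $t\leq T$ is at most $\sqrt{T/2}$. Averaging \eqref{eq:flow} completes the proof.
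\end{proof}

\subsection{Implementation by an uninformed government}

Fix $z^*>0$ and $\Omega>\kappa/h(z^*)$. Since $c\geq1/2$ and $h\leq1$, we have $\Omega>1$. Suppose that the government holds a secret integer $Z\in\{0,\ldots,k\}$, where $k\geq1$. Call a public belief about $(\theta,Z)$ \emph{balanced} if it has full support and
\[
 \Prb(\theta=1,Z=j\mid H_t)=\Omega\,\Prb(\theta=0,Z=j-1\mid H_t)\qquad\text{for }j=1,\ldots,k.
\]
Define the \emph{level} $J=Z+1-\theta\in\{0,\ldots,k+1\}$. The two pairs compared in this equation make up level $j$.

\begin{lemma}\label{lem:levels}
Starting from a balanced belief, there is a rationing rule, depending only on $Z$ and the public history, with the following properties. The belief remains balanced. Served users follow a publicly known cutoff $z_t$, and the probability of adoption given $(\theta,Z,H_t)$ is $\gamma(z_t)^J\Fb_1(z_t)$. For $1\leq j\leq k$, almost surely on $\{J=j\}$, we have $\Prb(J=j\mid H_t)\to1$ and $z_t\leq z^*$ for all large $t$.
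\end{lemma}

\begin{proof}
Suppose that the belief at date $t$ is balanced, and write $\mu_j=\Prb(J=j\mid H_t)$. If the user is served with probability $\gamma(z)^Z$, her odds on being served are
\[
 O_t(z)=\frac{\mu_0+\Omega\gamma(z)\Sigma(z)}{\Sigma(z)+\mu_{k+1}\gamma(z)^k},\qquad
 \Sigma(z)=\frac1{1+\Omega}\sum_{i=1}^k\mu_i\gamma(z)^{i-1}.
\]
The numerator is at most one. For every $1\leq j\leq k$, we have $\Sigma(z)\geq\mu_j\gamma(z)^{k-1}/(1+\Omega)$. Hence
\begin{equation}
 \frac{\Omega h(z)}{1+(1+\Omega)\gamma(z)\mu_{k+1}/\mu_j}\leq zO_t(z)\leq\frac{(1+\Omega)z}{\mu_j\gamma(z)^{k-1}}.\label{eq:sandwich}
\end{equation}
As $z\to0$, the right side tends to zero. For $z\geq z^*$, Lemma \ref{lem:shape} gives $\Omega h(z)\geq\Omega h(z^*)>\kappa$. Since $\gamma(z)\leq1/z$, the left side exceeds $\kappa$ for large $z$. The equation $zO_t(z)=\kappa$ therefore has a smallest solution $z_t$. It lies in a compact subset of $(0,\infty)$ that depends on the belief only through a lower bound on $\mu_j$.

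The rule serves user $t$ with probability $\gamma(z_t)^Z$. Her cutoff is then $z_t$, and she adopts with probability $\gamma(z_t)^Z\Fb_\theta(z_t)=\gamma(z_t)^J\Fb_1(z_t)$. This number lies in $(0,1)$ and depends on $(\theta,Z)$ only through $J$. The belief thus remains balanced.

Condition on $J=j$, where $1\leq j\leq k$. For each $i\neq j$, the ratio $\mu_i/\mu_j$ is a nonnegative martingale, and it converges almost surely to a finite limit. Along almost every path, $\mu_j$ is therefore bounded away from zero, and $z_t$ stays in a compact subset of $(0,\infty)$. On this set, the adoption probabilities at levels $i$ and $j$ differ by at least a positive constant. Whichever action is taken, $\mu_i/\mu_j$ is multiplied by a factor bounded away from one. Its limit must be zero, so $\mu_j\to1$.

By \eqref{eq:sandwich}, $z^*O_t(z^*)>\kappa$ for all large $t$. The smallest solution is then below $z^*$.
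\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:longrun}(ii)]
The government draws $Z\in\{0,\ldots,k\}$ independently of the state, with $\Prb(Z=j)$ proportional to $\Omega^j$. The prior is balanced, and
\begin{equation}
 \Prb(1\leq J\leq k)=\frac{1+\Omega}{2\Omega}\{1-\Prb(Z=0)\}\longrightarrow\frac{1+\Omega}{2\Omega}\qquad\text{as }k\to\infty.\label{eq:mass}
\end{equation}

It applies the rule of Lemma \ref{lem:levels} to the first $n$ users. Let $\hat\jmath$ be the level in $\{1,\ldots,k\}$ with the highest public probability after their actions, taking the smallest in case of a tie. The government then announces whether $Z\in\{\hat\jmath-1,\hat\jmath\}$. After a negative announcement, it stops rationing. After a positive one, it replaces $Z$ by $Z'=Z-\hat\jmath+1\in\{0,1\}$. The public belief about $(\theta,Z')$ is balanced, and the government applies Lemma \ref{lem:levels} again, with $k=1$.

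Let $G=\{J=\hat\jmath\}$. On $G$, the announcement is positive and the new level is one. The probability of adoption is then $\gamma(z_t)\Fb_1(z_t)=\Fb_0(z_t)$ in both states. By the lemma, it is eventually at least $\Fb_0(z^*)$, almost surely on $G$. Balance gives $\Prb(G,\theta=1)=\Omega\,\Prb(G,\theta=0)$. Fatou's lemma therefore yields
\[
 \liminf_TV_T\geq\Fb_0(z^*)\,\Prb(G)\,\frac{\Omega w_1+w_0}{1+\Omega}.
\]
By Lemma \ref{lem:levels}, $\Prb(G)\to\Prb(1\leq J\leq k)$ as $n\to\infty$. In view of \eqref{eq:mass}, choosing first $k$ and then $n$ large brings the right side arbitrarily close to
\[
 \frac12\Fb_0(z^*)\Big(w_1+\frac{w_0}\Omega\Big).
\]
This is arbitrarily close to $\Lambda/2$ when $z^*$ nearly attains the supremum in \eqref{eq:Lambda} and $\Omega$ is close to $\kappa/h(z^*)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2011)]{ADLO}
Acemoglu, D., Dahleh, M. A., Lobel, I., \& Ozdaglar, A. (2011). Bayesian learning in social networks. \emph{Review of Economic Studies}, 78(4), 1201--1236.

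\bibitem[Aumann and Maschler(1995)]{AM}
Aumann, R. J., \& Maschler, M. (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem[Bagnoli and Bergstrom(2005)]{BB}
Bagnoli, M., \& Bergstrom, T. (2005). Log-concave probability and its applications. \emph{Economic Theory}, 26(2), 445--469.

\bibitem[Banerjee(1992)]{Banerjee}
Banerjee, A. V. (1992). A simple model of herd behavior. \emph{Quarterly Journal of Economics}, 107(3), 797--817.

\bibitem[Bikhchandani et~al.(1992)]{BHW}
Bikhchandani, S., Hirshleifer, D., \& Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. \emph{Journal of Political Economy}, 100(5), 992--1026.

\bibitem[Brandl et~al.(2026)]{BHJ}
Brandl, F., Huang, W., \& Jain, A. (2026). On the inefficiency of social learning. arXiv:2602.08812.

\bibitem[Ghosh et~al.(2012)]{GRS}
Ghosh, A., Roughgarden, T., \& Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. \emph{SIAM Journal on Computing}, 41(6), 1673--1693.

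\bibitem[Hann-Caruthers et~al.(2018)]{HMT}
Hann-Caruthers, W., Martynov, V. V., \& Tamuz, O. (2018). The speed of sequential asymptotic learning. \emph{Journal of Economic Theory}, 173, 383--409.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E., \& Gentzkow, M. (2011). Bayesian persuasion. \emph{American Economic Review}, 101(6), 2590--2615.

\bibitem[Lukyanov and Zolotarev(2026)]{LZ}
Lukyanov, G., \& Zolotarev, M. (2026). Hidden eligibility and the credibility of adoption. arXiv:2609.31744.

\bibitem[Mikl\'os-Thal and Zhang(2013)]{MZ}
Mikl\'os-Thal, J., \& Zhang, J. (2013). (De)marketing to manage consumer quality inferences. \emph{Journal of Marketing Research}, 50(1), 55--69.

\bibitem[Parakhonyak and Vikander(2023)]{PV}
Parakhonyak, A., \& Vikander, N. (2023). Information design through scarcity and social learning. \emph{Journal of Economic Theory}, 207, 105586.

\bibitem[Poojary and Berry(2020)]{PB}
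Poojary, P., \& Berry, R. (2020). Observational learning with fake agents. \emph{IEEE International Symposium on Information Theory}. arXiv:2005.05518.

\bibitem[Rosenberg and Vieille(2019)]{RV}
Rosenberg, D., \& Vieille, N. (2019). On the efficiency of social learning. \emph{Econometrica}, 87(6), 2141--2168.

\bibitem[Smith and S{\o}rensen(2000)]{SS}
Smith, L., \& S{\o}rensen, P. (2000). Pathological outcomes of observational learning. \emph{Econometrica}, 68(2), 371--398.

\bibitem[Smith et~al.(2021)]{SST}
Smith, L., S{\o}rensen, P. N., \& Tian, J. (2021). Informational herding, optimal experimentation, and contrarianism. \emph{Review of Economic Studies}, 88(5), 2527--2554.

\bibitem[Vives(1993)]{Vives}
Vives, X. (1993). How fast do rational agents learn? \emph{Review of Economic Studies}, 60(2), 329--347.

\bibitem[Zhang et~al.(2013)]{ZCPM}
Zhang, Z., Chong, E. K. P., Pezeshki, A., \& Moran, W. (2013). Hypothesis testing in feedforward networks with broadcast failures. \emph{IEEE Journal of Selected Topics in Signal Processing}, 7(5), 797--810. arXiv:1211.4518.

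\end{thebibliography}
\end{document}
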